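# Data Mixing Can Induce an Inverse-Square Slowdown in Optimal Bounded-Capacity Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models trained on a mixture of web text and knowledge-dense data acquire the latter only above a critical mixing ratio. Gu et al. (2025) explained this with an optimal bounded-capacity learner that has unlimited data. They also measured training times that grow exponentially or faster in the inverse mixing ratio, which their theory does not cover. We determine how much slowdown capacity allocation can produce. We give their learner a finite sample and let the web distribution be arbitrary, provided that it is independent of the facts and its optimal loss is asymptotically a power law in the capacity $M$. For large $M$ and vocabulary size $V$, we prove that: (1) at relative distance $\epsilon$ from the transition, $O(\epsilon^{-2}\log(VM/\epsilon))$ exposures per fact suffice to reach the unlimited-data outcome, and the logarithm disappears if web token probabilities are bounded below; (2) on one web distribution with such bounded probabilities, for every small $\epsilon$ and infinitely many $M$, the optimal learner acquires almost nothing until it has had $\Omega(\epsilon^{-2})$ exposures. The worst-case exponent of the slowdown in this model is therefore exactly 2.

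## 1 Introduction

Pre-training corpora combine a large amount of web text with small datasets that are rich in facts. Gu et al. (2025) found that a model learns almost none of these facts when their mixing ratio $r$ is below a critical value $r_{\rm thres}$. Their explanation is that the two sources compete for capacity, and the facts win only if they reduce the loss faster, per unit of capacity, than web text does.

That explanation assumes that the learner sees the whole data distribution, so it says nothing about training time. Yet their experiments show a large effect. As $r$ decreases, the number of tokens needed is first linear in $1/r$, and then appears exponential or superexponential.

Capacity allocation could plausibly cause this too. With limited data, the best description of the web may be longer than it eventually needs to be, which leaves no room for the facts. This raises a question: *how long can web data keep an optimal learner from storing facts that it will eventually store?*

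We answer it for large optimal learners, under the independence and power-law assumptions of Gu et al. Let $n$ be the expected number of times each fact is seen.

**Result 1: The slowdown is at most inverse-square (Theorem 2).** At relative distance $\epsilon$ from the transition, $n=\tilde O(\epsilon^{-2})$ exposures suffice on every such web distribution. In particular, for $r\ge 2r_{\rm thres}$ the training time is at most linear in $1/r$, with a factor logarithmic in the model and vocabulary sizes.

**Result 2: An inverse-square slowdown can occur (Theorem 3).** For every scaling exponent, we construct a web distribution with binary tokens on which $\Omega(\epsilon^{-2})$ exposures are necessary, for each small $\epsilon$ at infinitely many model sizes. This holds although one exposure reveals a fact completely. The bound matches Result 1 up to a constant.

**Takeaways.**

1. Under these assumptions, the transition found with unlimited data is already in place after few exposures.
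2. Capacity allocation can delay learning substantially, but only near the critical ratio. An exponential slowdown far above it requires a departure from this model, such as imperfect optimization.

## 2 Theoretical Analysis

### 2.1 High-Level Intuition

Charge the learner a price $\lambda$ for each unit of capacity, and consider its loss on the web plus this charge. We show that using $T$ samples instead of unlimited data raises the optimal total by a factor of only $1+\tilde O(1/(\lambda T))$. Near the transition, $\lambda T\approx n$. Under a power law, misallocating an $\epsilon$ fraction of the capacity raises the total by a factor $1+\Theta(\epsilon^2)$. So the misallocation cannot survive once $n\gg\epsilon^{-2}$.

For the lower bound, we build web content that can be predicted from any one of three keys. Two keys are short and one is slightly longer. The best choice is one of the short keys, but finding out which one takes many samples. Until then the learner prefers the long key, and the extra length crowds out the facts.

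### 2.2 Problem Formulation

All logarithms are natural.

**Web data.** A *data universe* is a prior over distributions $\mathcal D_\theta$ of pairs $(x,y)$. Contexts $x$ range over a countable set and tokens $y$ over $V\ge2$ symbols. We identify $\theta$ with $\mathcal D_\theta$. A predictor $h$ has excess loss

$$R_\theta(h)=\mathbb E_{(x,y)\sim\mathcal D_\theta}\ln\frac{\mathcal D_\theta(y\mid x)}{h(y\mid x)}\ \ge 0 .$$

A *$T$-sample learner* is a randomized map from $T$ i.i.d. samples to a predictor. For $T=\infty$ it sees $\theta$. For the web universe, define

$$F_T(m)=\inf\{\mathbb E R_\theta(h): I(h;\theta)\le m\},\qquad G_T(\lambda)=\inf_{m\ge0}\{F_T(m)+\lambda m\},$$

where the first infimum is over $T$-sample learners. The function $F_T$ is non-increasing and at most $\ln V$. It is convex, since a learner may choose between two others by a coin flip. We call $G_T(\lambda)$ the *cost at price $\lambda$*.

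The web has *floor* $\eta>0$ if $\mathcal D_\theta(y\mid x)\ge\eta$ for all $\theta$, all $y$ and all $x$ of positive probability.

**Assumption (power law).** $F_\infty(m)\sim Am^{-\alpha}$ as $m\to\infty$, for some $A,\alpha>0$.

We call the power law *exact* if equality holds for all large $m$. The associated threshold frequency is

$$f_M:=\alpha A\,M^{-(\alpha+1)}.$$

**Knowledge-dense data.** We use the factual universe of Gu et al. It has finitely many facts, whose answers $y_i$ are independent and have total entropy $H_{\rm tot}\in(0,\infty)$. Each fact has its own set of contexts, of total probability $p$, on which the next token is $y_i$. The rest of the distribution does not depend on the answers. The facts are independent of the web, and the two domains use disjoint contexts.

**Training on the mixture.** A run of $T$ tokens at mixing ratio $r\in(0,1)$ supplies $T_1=\lfloor rT\rfloor$ fact samples and $T_2=T-T_1$ web samples. Write

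$$f=\frac{rp}{1-r},\qquad n=rpT,\qquad q=1-(1-p)^{T_1}.$$

Here $q$ is the probability that a given fact has been seen. We have $1-e^{1-n}\le q\le n$ and $n\le fT_2\le n+f$.

An *optimal $(M,T)$-learner* minimizes the expected test loss on the mixture, subject to its output having mutual information at most $M$ with the pair of data distributions. One exists: learners form a compact set under weak convergence of the output law for each sample, and both loss and mutual information are lower semicontinuous.

The fraction of knowledge acquired is

$$\mathrm{Acq}=1-\frac{\text{expected excess loss on the factual domain}}{p\,H_{\rm tot}} .$$

Guessing from the prior gives $0$ and perfect recall gives $1$. With unlimited data and an exact power law, the theorem of Gu et al. says, for large models, that $\mathrm{Acq}=0$ if $f<f_M$ and $\mathrm{Acq}=1$ if $f>f_{M-H_{\rm tot}}$.

### 2.3 Warmup: Training Exclusively on Web Data

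We first compare finite and unlimited data on one universe. No power law is needed here.

**Theorem 1.** *Suppose a data universe has floor $\eta$, and let $b=2+\ln(1/\eta)$. If $\lambda T\ge4b$, then*

$$G_\infty(\lambda)\le G_T(\lambda)\le\Big(1+\frac{4b}{\lambda T}\Big)G_\infty(\lambda).$$

*For any data universe and any $\zeta\in(0,\frac12]$, the same holds with $b=2+\ln(V/\zeta)$ and with $G_\infty(\lambda)+2\zeta$ in place of $G_\infty(\lambda)$ on the right.*

### 2.4 The Slowdown Is at Most Inverse-Square

**Theorem 2 (Phase transition with finite data).** *Assume the power law and fix $\epsilon\in(0,\frac12]$. Let $B=\ln(VM/\epsilon)$, or let $B=\ln(1/\eta)$ if the web has floor $\eta$. There are $C$, depending only on $\alpha$, and $M_0$, depending only on $\epsilon$ and the web, with the following property. If $n\ge CB/\epsilon^2$, then for every optimal $(M,T)$-learner,*

1. *if $M\ge M_0$ and $f\le(1-\epsilon)f_M$, then $\mathrm{Acq}=0$;*
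2. *if $M-H_{\rm tot}\ge M_0$ and $f\ge(1+\epsilon)f_{M-H_{\rm tot}}$, then $\mathrm{Acq}=q\ge1-e^{1-n}$.*

*If the power law is exact, $M_0$ does not depend on $\epsilon$.*

**Key example: training time as a function of $r$.** Suppose the power law is exact and $M-H_{\rm tot}\ge M_0$. Let $r_{\rm thres}$ be the ratio at which $f=f_{M-H_{\rm tot}}$. For $r>r_{\rm thres}$ we have $f/f_{M-H_{\rm tot}}\ge r/r_{\rm thres}$, so Theorem 2 applies with $\epsilon=(r-r_{\rm thres})/(2r)$. Hence 99% of the knowledge is acquired at every horizon beyond

$$T(r)=O\!\left(\frac Bp\cdot\frac{r}{(r-r_{\rm thres})^2}\right).\tag{1}$$

### 2.5 Data Mixing Can Induce an Inverse-Square Slowdown

**Theorem 3 (Lower bound).** *For every $\alpha>0$ there are $c,\epsilon_0>0$ and a web universe with $V=2$, floor $\frac14$ and $F_\infty(m)\sim m^{-\alpha}/\alpha$, with the following property. For every $\epsilon\in(0,\epsilon_0]$ there are arbitrarily large $M$ such that, for every factual universe and all $r,T$ with*

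$$f_M\le f\le(1+\epsilon)f_M\qquad\text{and}\qquad n\le c/\epsilon^2,$$

*every optimal $(M,T)$-learner has $\mathrm{Acq}\le1/M$.*

Take $f=(1+\epsilon)f_M$ and $H_{\rm tot}=o(M)$. Then Theorem 2 applies to this web with $\epsilon/2$ and $B=\ln4$. Along these model sizes, $\Theta(\epsilon^{-2})$ exposures are therefore necessary and sufficient.

## 3 Discussions and Future Directions

**Connection to the measured training times.** For a 70M-parameter model, Gu et al. fit $T=\exp(-0.255+1.514/r)$ on $0.3\le r\le0.8$. They report more than twice the extrapolated time at $r=0.25$, and almost no learning at $r=0.2$. The curve $2.45\,r/(r-0.22)^2$ has the form (1). It stays within 15% of their fit on the fitted range, is about $2.06$ times the extrapolation at $0.25$, and diverges before $r$ falls to $0.2$. We chose its two constants by hand. The comparison shows only that these measurements do not call for an exponential law.

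**Other web distributions.** Theorem 3 concerns the worst case. It would be useful to know which natural distributions have the same exponent.

## A Limitations

Our learner knows the prior and has unlimited computation, so the results make no claim about gradient descent. The web in Theorem 3 is artificial, its context distribution depends on $\theta$, and its power law is asymptotic. The model sizes at which it is slow depend on $\epsilon$. We thus prove that the exponent in Theorem 2 is optimal, but not that a single model attains (1) for all $r$. For webs without a floor, we do not determine whether the logarithm is needed.

## B Related Works

**Exposures and knowledge acquisition.** Allen-Zhu and Li (2024) measure how stored knowledge depends on the number of exposures. Suzuki (2026) fits a joint law in frequency, model size and token budget. Dong (2026) attributes mixing thresholds to training kinetics. We instead ask what the capacity explanation of Gu et al. (2025) permits. The optimal learner and the comparison of marginal values are theirs.

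**Rate-distortion with finite samples.** The closest earlier work is Hafez-Kolahi et al. (2021), building on Xu and Raginsky (2020). They define the curves that we call $F_T$ and $F_\infty$. For bounded losses, they bound the gap by the square root of a problem-dependent conditional mutual information. Barron and Cover (1991), Zhang (2006), Grünwald and Mehta (2020) and Jeon and Van Roy (2022) bound risk by approximation error plus complexity divided by sample size. Locating a transition requires the *slope* of $F_T$. For this we need a comparison at the same price of capacity, with relative error of order $1/(\lambda T)$.

**Techniques.** The Gibbs estimator, and its analysis by varying the weight of one sample, follow Catoni (2004). The second-moment bound for log-likelihood ratios is standard. The lower bound uses two-point testing and the Parseval bound on list sizes for the Hadamard code, familiar from the Goldreich–Levin theorem. That optimal descriptions need not be nested was shown by Equitz and Cover (1991).

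## C Proofs of Theoretical Results

We use four standard facts.

- *Superadditivity.* If the $\theta_c$ are independent, then $I(h;(\theta_c)_c)\ge\sum_cI(h;\theta_c)$.
- *Variational principle.* For bounded $\varphi$, we have $\mathbb E_\pi\varphi-\mathrm{KL}(\pi\|\mu)\le\ln\mathbb E_\mu e^\varphi$, with equality at $\pi\propto e^\varphi\mu$.
- *Projection* (Csiszár, 1975). If $h'$ minimizes $\mathrm{KL}(\cdot\|h)$ over a convex set, with finite value, then $\mathrm{KL}(P\|h')\le \mathrm{KL}(P\|h)$ for every $P$ in the set.
- *Pinsker's inequality.* $\mathrm{TV}^2\le\mathrm{KL}/2$.

### C.1 Proof for the Warmup Case

*Proof of Theorem 1.* A learner that sees $\theta$ can simulate a sample, which gives the left inequality. For the right one, let $h^*$ be the output of any unlimited-data learner of finite cost.

**Step 1: bounded predictors.** If there is a floor, project each $h^*(\cdot\mid x)$ onto the distributions with all entries at least $\eta$. Use the uniform distribution if $h^*(\cdot\mid x)$ has a zero entry. This does not raise the loss. In the general case, replace $h^*$ by $(1-\zeta)h^*+\zeta/V$, which raises the loss by at most $2\zeta$. Neither change raises $I(h^*;\theta)$, and all predicted probabilities are now at least $e^{2-b}$.

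For $z=(x,y)$ let $\ell_h(z)=\ln(\mathcal D_\theta(y\mid x)/h(y\mid x))$. For these predictors $\ell_h\le b-2$. The quantity $\ell+e^{-\ell}-1$ is at least $\ell^2/2$ for $\ell\le0$, and at least $\ell^2/(2+\ell)$ for $\ell\ge0$. Since $\mathbb E_ze^{-\ell_h}\le1$, we get

$$\mathbb E_z\,\ell_h(z)^2\le b\,R_\theta(h).\tag{2}$$

**Step 2: the learner.** Let $\mu$ be the marginal law of $h^*$ and let $\tau=1/(\lambda T)$. Given a sample $S=(z_1,\dots,z_T)$, define

$$\pi_t(dh)\propto\mu(dh)\prod_{i\le t}h(y_i\mid x_i)^\tau ,$$

and output $h\sim\pi_T$. This does not use $\theta$.

Write $\pi[\cdot]$ for an average over $h\sim\pi$, and let $\hat R(h)=\frac1T\sum_i\ell_h(z_i)$. For fixed $(\theta,S)$, the law $\pi_T$ minimizes $\pi[\hat R]+\lambda\mathrm{KL}(\pi\|\mu)$. Compare it with the law of $h^*$ given $\theta$, and take expectations. Since $I(h;\theta)\le I(h;S)\le\mathbb E\,\mathrm{KL}(\pi_T\|\mu)$,

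$$\mathbb E\,\pi_T[\hat R]+\lambda I(h;\theta)\le\mathbb ER_\theta(h^*)+\lambda I(h^*;\theta).\tag{3}$$

**Step 3: training loss and test loss.** For $u\in[0,\tau]$ let $\pi^u\propto e^{-u\ell_h(z_T)}\pi_{T-1}$, so that $\pi^\tau=\pi_T$. As $h$ varies, $\ell_h(z_T)$ stays in an interval of length at most $b$. Hence $\pi^u\le e^{\tau b}\pi_{T-1}$, and

$$\frac{d}{du}\pi^u[\ell_h(z_T)]=-\mathrm{Var}_{\pi^u}\,\ell_h(z_T)\ge-e^{\tau b}\,\pi_{T-1}[\ell_h(z_T)^2].$$

Given $\theta$, the sample $z_T$ is independent of $\pi_{T-1}$. Integrating over $u$, and using exchangeability and (2), gives

$$\mathbb E\,\pi_T[\hat R]=\mathbb E\,\pi_T[\ell_h(z_T)]\ge(1-\tau be^{\tau b})\,\mathbb E\,\pi_{T-1}[R_\theta].$$

Because $R_\theta\ge0$, we also have $\pi_{T-1}[R_\theta]\ge e^{-\tau b}\pi_T[R_\theta]$. As $\tau b\le\frac14$, it follows that $\mathbb E\,\pi_T[\hat R]\ge(1-2\tau b)\,\mathbb ER_\theta(h)$. Substitute this into (3), use $(1-2\tau b)^{-1}\le1+4\tau b$, and take the infimum over $h^*$. ∎

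### C.2 Proofs for the Upper Bound

**Lemma 4.** *Let $0\le\lambda<\lambda'$ and $D=\big(G_{T_2}(\lambda')-G_{T_2}(\lambda)\big)/(\lambda'-\lambda)$. Every optimal $(M,T)$-learner has $0\le\mathrm{Acq}\le q$. Moreover,*

1. *if $f\le\lambda$ and $D>M$, then $\mathrm{Acq}=0$;*
2. *if $f\ge\lambda'$ and $D<M-H_{\rm tot}$, then $\mathrm{Acq}=q$.*

**Intuitive explanation.** The slope $D$ is the capacity that the web demands at prices between $\lambda$ and $\lambda'$. The facts bid $f$ per unit of capacity, and receive what the web does not want at that price.

*Proof.* Let $\theta_1$ be the answers and $\theta_2$ the web distribution. Consider any learner of capacity $M$, and put $m=H_{\rm tot}\cdot\mathrm{Acq}$. Its expected loss on fact $i$ is at least $H(y_i\mid h)$. By superadditivity and data processing,

$$m\le\sum_iI(h;y_i)\le\min\{I(h;\theta_1),\,qH_{\rm tot}\}.$$

Hence $I(h;\theta_2)\le M-m_+$, where $m_+=\max(m,0)$. The fact samples are independent of the web, so they can be treated as internal randomness of a web learner. The excess loss on the mixture is thus at least

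$$rp(H_{\rm tot}-m)+(1-r)F_{T_2}(M-m_+).$$

Conversely, this value can be approached for every $0\le m\le\min(M,qH_{\rm tot})$. With probability $m/(qH_{\rm tot})$, store all answers seen, and predict any unstored answer from its prior. This uses $m$ nats. Spend the other $M-m$ on the web.

So an optimal learner has $m\ge0$, and $x=M-m$ minimizes $J_f(x):=F_{T_2}(x)+fx$ on $[\max(0,M-qH_{\rm tot}),\,M]$.

In case 1, every $x\le M$ satisfies

$$J_\lambda(x)\ge G_{T_2}(\lambda')-(\lambda'-\lambda)M>\inf J_\lambda .$$

By convexity $J_\lambda$ is strictly decreasing on $[0,M]$. So is $J_f$, and hence $m=0$.

In case 2 we have $M>H_{\rm tot}$, and every $x\ge M-H_{\rm tot}$ satisfies

$$J_{\lambda'}(x)\ge G_{T_2}(\lambda)+(\lambda'-\lambda)(M-H_{\rm tot})>\inf J_{\lambda'} .$$

So $J_{\lambda'}$ and $J_f$ are strictly increasing on that range, and $m=qH_{\rm tot}$. ∎

From now on let $\gamma=\alpha/(1+\alpha)$, $m^*(\lambda)=(\alpha A/\lambda)^{1/(1+\alpha)}$, and

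$$G^*(\lambda)=\min_{m>0}\{Am^{-\alpha}+\lambda m\}=\lambda\,m^*(\lambda)/\gamma .$$

The function $G^*$ is a multiple of $\lambda^\gamma$, its derivative is $m^*$, and $m^*(f_M)=M$.

**Lemma 5.** *The power law holds if and only if $G_\infty(\lambda)\sim G^*(\lambda)$ as $\lambda\to0$. If it is exact, then $G_\infty=G^*$ for all small $\lambda$.*

*Proof.* Under the power law, $F_\infty$ is positive and $G_\infty(\lambda)\to0$. So for small $\lambda$, any fixed bounded range of $m$ can be dropped from the infimum defining $G_\infty$. On the remaining range, $F_\infty$ lies between two power laws with constants arbitrarily close to $A$. This gives the forward direction and the exact case.

Conversely, convexity gives $F_\infty(m)=\sup_{\lambda\ge0}\{G_\infty(\lambda)-\lambda m\}$ for $m>0$. Since $G_\infty\le\ln V$, only $\lambda\le(\ln V)/m$ matters, and the same sandwich argument applies. ∎

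*Proof of Theorem 2.* Let $c_0=\gamma(1-\gamma)/8$. Taylor's theorem gives

$$(1+x)^\gamma\le1+\gamma x-c_0x^2\qquad(|x|\le\tfrac12).\tag{4}$$

By Lemma 5, choose $\bar\lambda\le1$ such that $|G_\infty(\lambda)-G^*(\lambda)|$ and $2\epsilon^2\lambda$ are both at most $c_0\epsilon^2G^*(\lambda)/20$ for $\lambda\le\bar\lambda$. In the exact case, $\bar\lambda$ does not depend on $\epsilon$. Choose $M_0\ge\max\{1,2e^2/(\alpha A)\}$ with $f_{M_0}\le\bar\lambda$ and $\bar\lambda M_0>\ln V$.

Apply Theorem 1, taking $\zeta=\epsilon^2\lambda$ in the general case. For $\lambda\ge f_M/2$ we have $b\le(4+\alpha)B$. So for a large enough $C=C(\alpha)$,

$$|G_{T_2}(\lambda)-G^*(\lambda)|\le\tfrac14c_0\epsilon^2G^*(\lambda)\quad\text{whenever } f_M/2\le\lambda\le\bar\lambda\text{ and }\lambda T_2\ge n/2.\tag{5}$$

*Part 1.* Take $\lambda'=f_M$ and $\lambda=(1-\epsilon)f_M\ge f$. Both satisfy the conditions in (5), because $fT_2\ge n$. By (4) and (5),

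$$G_{T_2}(\lambda')-G_{T_2}(\lambda)\ge(\gamma\epsilon+\tfrac12c_0\epsilon^2)\,G^*(\lambda')>(\lambda'-\lambda)M.$$

Lemma 4 gives $\mathrm{Acq}=0$.

*Part 2.* If $f>\bar\lambda$, apply Lemma 4 with $\lambda=0$ and $\lambda'=f$, where $D\le(\ln V)/\bar\lambda<M_0$. Otherwise take $\lambda'=f$ and $\lambda=f/(1+\epsilon)\ge f_{M-H_{\rm tot}}$. Again (5) applies to both. Since $G^*(\lambda')\le2G^*(\lambda)$,

$$G_{T_2}(\lambda')-G_{T_2}(\lambda)\le(\gamma\epsilon-\tfrac14c_0\epsilon^2)\,G^*(\lambda)<(\lambda'-\lambda)\,m^*(\lambda).$$

As $m^*(\lambda)\le M-H_{\rm tot}$, Lemma 4 gives $\mathrm{Acq}=q$. ∎

### C.3 Building Blocks for the Lower Bound

**Components.** A *component* has at most three independent uniform keys $a_i\in\mathbb F_2^{d_i}$, with entropies $k_i=d_i\ln2$. It also has several *question types*. A type is a set $Q$ of one or two keys and has a *value* $v_Q>0$. Each key lies in at most two types.

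To generate a question of type $Q$, draw a uniform bit $z$ and independent uniform vectors $u_i$. The context names the component and the type, and contains

$$\big(u_i,\ z+\langle u_i,a_i\rangle\big)_{i\in Q}.$$

The token $y$ equals $z$ with probability $\frac34$ and $1-z$ otherwise.

Let $\kappa=\frac34\ln\frac32+\frac14\ln\frac12>\frac18$. In the web, type $Q$ will have probability $v_Q/\kappa$. Uniform guessing then contributes excess loss $v_Q$, and knowing any one key of $Q$ reduces this to zero.

Define the *score* of a predictor by

$$s_Q(h,a)=\max\big\{0,\ \kappa^{-1}\,\mathbb E\ln(2h(y\mid x))\big\}\in[0,1],$$

where the expectation is over questions of type $Q$ with keys $a$. The type contributes excess loss at least $v_Q(1-s_Q)$.

**Lemma 6.** *For fixed values $v_Q$, any $\lambda>0$ and any random predictor $h$ jointly distributed with the keys,*

$$\mathbb E\sum_Qv_Q(1-s_Q)+\lambda I(h;a)\ \ge\ \min_W\Big\{\lambda\sum_{i\in W}k_i+\sum_{Q\cap W=\emptyset}v_Q\Big\}-17\lambda,$$

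*where $W$ ranges over sets of keys.*

**Intuitive explanation.** Up to 17 nats, however long the keys are, a learner can do no better than to store some keys in full.

*Proof.* Fix $h$ and a type $Q$, and let $\phi(x)=h(0\mid x)-h(1\mid x)\in[-1,1]$. Then

$$\mathbb E\ln(2h(y\mid x))\le\mathbb E(-1)^y\phi(x)=\tfrac12\,\mathbb E(-1)^z\phi(x).$$

Write $x=(u_i,e_i)_{i\in Q}$, and expand $\phi$ in the characters $(-1)^{\sum_i(\langle\omega_i,u_i\rangle+\chi_ie_i)}$. Substitute $e_i=z+\langle u_i,a_i\rangle$ and average against $(-1)^z$. A character survives only if $\omega_i=\chi_ia_i$ for all $i$ and $\sum_i\chi_i$ is odd. As $|Q|\le2$, exactly one $\chi_i$ then equals 1. So

$$\mathbb E(-1)^z\phi(x)=\sum_{i\in Q}c_{Q,i}(a_i),$$

where the $c_{Q,i}(a_i)$ are Fourier coefficients of $\phi$. By Parseval, $\sum_{a_i}c_{Q,i}(a_i)^2\le1$.

Put $\psi_i=\min\{1,\ 8\max_{Q\ni i}|c_{Q,i}(a_i)|\}$. Under the prior the $\psi_i$ are independent, and

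$$s_Q\le\max_{i\in Q}\psi_i,\qquad\mathbb E_a\psi_i^2\le128e^{-k_i}.$$

For an ordering of the keys, let $D_i$ be the sum of $v_Q/\lambda$ over the types whose first key is $i$. For an ordering by decreasing $\psi_i$, we have $\sum_Qv_Qs_Q/\lambda\le\sum_iD_i\psi_i$. Since $e^x/x^2$ increases for $x\ge2$, we also have $e^{D\psi}\le e^2+\psi^2e^D$ for $D\ge0$ and $\psi\in[0,1]$. Summing over the at most six orderings,

$$\mathbb E_a\exp\Big(\sum_Q\frac{v_Qs_Q}{\lambda}\Big)\le\sum_{\text{orderings}}\prod_i\big(e^2+128e^{D_i-k_i}\big)\le6\cdot136^3\max_W\exp\Big(\sum_{Q\cap W\ne\emptyset}\frac{v_Q}{\lambda}-\sum_{i\in W}k_i\Big).$$

The last step takes $W=\{i:D_i>k_i\}$ for each ordering. Now apply the variational principle to the law of $a$ given $h$, average over $h$, and use $\ln(6\cdot136^3)<17$. ∎

The *cost* of a component at price $\lambda$ is the infimum, over unlimited-data learners, of its excess loss plus $\lambda$ times the information stored about it. This is concave and non-decreasing in $\lambda$. We use two kinds of components.

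**Plain components.** These have one key of entropy $k$ and one type of value $v$. By Lemma 6 and monotonicity, the cost lies between $(k-17)\min(\lambda,v/k)$ and $k\min(\lambda,v/k)$.

**Forks.** Let $L\ge320$ be an integer, to be fixed later. Let $1/\epsilon\ge100L$ be an integer, and put

$$\xi=L\epsilon\le\tfrac1{100},\qquad\delta=4\xi^2,\qquad k=\epsilon^{-2}\ln2 .$$

A *fork* has two short keys $a_+,a_-$ of entropy $k$ and a long key $a_0$ of entropy $(1+\xi)k$. It also has an independent uniform sign $\sigma$, which is part of $\theta$. For known parameters $w>0$ and $t\in[0.6,0.8]$, its types have values

$$v_{\{+,0\}}=wk(t+\sigma\delta),\qquad v_{\{-,0\}}=wk(t-\sigma\delta),\qquad v_{\{+,-\}}=wk(t-\xi-\delta).$$

By scaling, its cost has the form $kw\,g_t(\lambda/w)$. The undominated choices in Lemma 6 are to store both short keys, the long key, the key $a_\sigma$, or nothing. They give

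$$\begin{aligned}g_t^\circ(x)&=\min\{2x,\ \ (1+\xi)x+t-\xi-\delta,\ \ x+t-\delta,\ \ 3t-\xi-\delta\}\\&=(1-\xi)\min(x,t_1)+\xi\min(x,1)+\min(x,t_2),\end{aligned}\tag{6}$$

where $t_1=(t-\xi-\delta)/(1-\xi)\in[0.58,0.81]$ and $t_2=2t-\xi\in[1.19,1.6]$.

Each choice can be implemented with at most $\ln2$ extra nats, for $\sigma$. Applying Lemma 6 conditionally on $\sigma$ gives the reverse bound. So

$$|g_t(x)-g_t^\circ(x)|\le17\min(x,2)/k .\tag{7}$$

For $x\ge2$ we used that $g_t(2)\le g_t(x)\le g_t^\circ(x)=g_t^\circ(2)$.

We next average over $w$ and $t$, so that a population of forks can fit inside a smooth power law. Fix a $C^\infty$ probability density supported in $[0,1]$. Draw $u$ from it, let $w=e^{-\xi u}$, and independently draw $t$ uniformly from $[0.6,0.8]$. Define $\Gamma_\epsilon(x)=\mathbb E[w\,g_t(x/w)]$.

**Lemma 7.** *The function $\Gamma_\epsilon$ is concave, non-decreasing and smooth on $(0,\infty)$. For a constant $C_1$ independent of $\epsilon$ and $L$,*

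$$0\le\Gamma_\epsilon(x)\le3\min(x,1),\qquad x^2|\Gamma_\epsilon''(x)|\le C_1\min(x,1).$$

*Proof.* Concavity and monotonicity are inherited from $g_t$. The first bound follows from $g_t(x)\le\min(2x,3t)$.

For any continuous function $\rho$,

$$\mathbb E[w\rho(x/w)]=xP(\ln x),\qquad P(s)=\mathbb E\,\tilde\rho(s+\xi u),\qquad\tilde\rho(s)=e^{-s}\rho(e^s).$$

The function $P$ is a convolution with a smooth kernel of width $\xi$. So it is smooth, and $|P'(s)|+|P''(s)|=O(\xi^{-2})\sup_{[s,s+\xi]}|\tilde\rho|$. The second derivative of $xP(\ln x)$ is $(P'+P'')(\ln x)/x$.

Take $\rho=\mathbb E_t[g_t-g_t^\circ]$. By (7), this part of $\Gamma_\epsilon$ contributes $O(\min(x,1)/(k\xi^2))$ to $x^2|\Gamma_\epsilon''|$, and $k\xi^2=L^2\ln2\ge1$.

By (6), the remaining part is

$$(1-\xi)\,\mathbb E\min(x,wt_1)+\xi\,\mathbb E\min(x,w)+\mathbb E\min(x,wt_2).$$

Its second derivative is minus the same combination of the densities of $wt_1$, $w$ and $wt_2$. These densities are supported in $[\frac12,2]$ and are $O(1)$, $O(1/\xi)$ and $O(1)$, respectively. ∎

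### C.4 Constructing the Web Universe

Take $A=1/\alpha$, so that $G^*(\lambda)=\lambda^\gamma/\gamma$. For $j\ge1$ let $\lambda_j=2^{-j^2}$ and $M_j=\lambda_j^{\gamma-1}$. Then $f_{M_j}=\lambda_j$. Summing two geometric series gives a constant $C_2=C_2(\alpha)$ with

$$\sum_j\lambda_j^\gamma\min(\lambda/\lambda_j,1)\le C_2\lambda^\gamma\qquad\text{for all }\lambda>0.\tag{8}$$

Set $\beta=(1-\gamma)/(2C_1C_2)$, and then fix an integer $L\ge\max(320,6/\beta)$. Choose integers $1/\epsilon_j\in[100L,100L+j]$ so that every integer from $100L$ on occurs infinitely often. Write $\xi_j,\delta_j,k_j$ for the corresponding fork parameters.

**Forks of level $j$.** Include $N_j=\lfloor(\beta M_j/k_j)^{1/2}\rfloor^2$ forks with parameter $\epsilon_j$ and $w=\lambda_je^{-\xi_ju}$. The pairs $(u,t)$ range over a product grid, formed from $\sqrt{N_j}$ equally spaced quantiles of each of the two laws in Lemma 7. Note that $N_j\to\infty$ and $N_jk_j\sim\beta M_j$.

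Moving $(u,t)$ a distance $d$ multiplies each value, and hence the cost at any price, by $1+O(d)$. Rounding a random $(u,t)$ to the grid moves it by $O(N_j^{-1/2})$ on average. So as $j\to\infty$, uniformly in $\lambda$, level $j$ has total cost

$$\beta\lambda_j^\gamma\big[\Gamma_{\epsilon_j}(\lambda/\lambda_j)+o(1)\min(\lambda/\lambda_j,1)\big].$$

Any finite set of components costs $O(\lambda)=o(\lambda^\gamma)$ as $\lambda\to0$. By (8), all forks together therefore cost $\Psi(\lambda)+o(\lambda^\gamma)$, where

$$\Psi(\lambda)=\beta\sum_j\lambda_j^\gamma\,\Gamma_{\epsilon_j}(\lambda/\lambda_j).$$

**Plain components.** These supply the remainder $\Phi=G^*-\Psi$. By Lemma 7 and (8), the series for $\Psi$ can be differentiated twice termwise, and

$$\tfrac12(1-\gamma)\lambda^{\gamma-2}\le-\Phi''(\lambda)\le(1-\gamma)\lambda^{\gamma-2}.$$

The function $\Psi$ is bounded, concave, non-decreasing and $O(\lambda^\gamma)$. So $\Phi(0+)=0$ and $\Phi'(\infty)=0$. Hence $\Phi'$ decreases strictly from $\infty$ to $0$, and its inverse $\nu$ satisfies

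$$\nu(m)\le m^{-1-\alpha},\qquad\Phi(\lambda)=\int_0^\infty\min(\lambda,\nu(m))\,dm .$$

Let $m_i=\frac12i(i+1)\ln2$. For each $i\ge1$, include a plain component with an $i$-bit key and value $(m_i-m_{i-1})\nu(m_i)$. Consecutive gaps $m_i-m_{i-1}$ have ratio tending to 1. Comparing upper and lower Riemann sums therefore gives

$$\sum_i(m_i-m_{i-1})\min(\lambda,\nu(m_i))=\Phi(\lambda)+o(\lambda^\gamma).\tag{9}$$

The cost of the $i$-th plain component is the $i$-th term times $1-O(1/i)$. So the plain components also have total cost $\Phi(\lambda)+o(\lambda^\gamma)$.

**Normalization and reference pages.** All keys and signs are independent. The sum of all values is finite and does not depend on the signs. Delete finitely many components so that the questions have total probability at most $\frac12$. This changes costs by $O(\lambda)$.

For each $j\ge1$, add a *reference page* with probability $2^{-j-1}$. It is one context, containing $j$ and the keys of all forks of level at most $j$ and all plain components with $\nu(m_i)\ge\lambda_j$. It contains no signs. These pages make the keys easy to find, so that the web competes for capacity from early in training. Give the remaining probability to a dummy context. On reference pages and the dummy context, the token is a fair coin.

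This universe has $V=2$ and floor $\frac14$. Superadditivity shows that $G_\infty$ is at least the sum of the component costs. Learning each component separately gives the reverse inequality. Therefore

$$G_\infty(\lambda)=G^*(\lambda)+o(\lambda^\gamma),\tag{10}$$

and Lemma 5 gives $F_\infty(m)\sim m^{-\alpha}/\alpha$.

### C.5 Proof of the Lower Bound

*Proof of Theorem 3.* Let $\epsilon_0=1/(100L)$ and $c=2^{-20}L^{-6}$. Replace $\epsilon$ by $1/\lfloor1/\epsilon\rfloor\in[\epsilon,2\epsilon]$. We may then assume that $1/\epsilon\ge100L$ is an integer and $n\le4c/\epsilon^2$.

Take $M=M_j$, where $j\to\infty$ along the levels with $\epsilon_j=\epsilon$. We drop the subscript from $\xi,\delta,k$. All error terms below are uniform in $r$, $T$ and the factual universe.

If $T_2<4^j$, then for large $j$,

$$\mathrm{Acq}\le q\le fT_2\le2\cdot4^j\lambda_j\le1/M_j .$$

So assume $T_2\ge4^j$. We will apply Lemma 4 with

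$$\lambda=(1+\epsilon)\lambda_j\ge f,\qquad\lambda'=(1+2\epsilon)\lambda_j .$$

For every fork of level $j$, both $\lambda/w$ and $\lambda'/w$ lie in $[1,1+4\xi]$. Storing only its long key at price $x$ costs

$$\Lambda(x)=k\big[(1+\xi)x+w(t-\xi-\delta)\big].$$

Let $U(x)$ be the total unlimited-data cost of all components other than the forks of level $j$. Below, $\sum\Lambda$ denotes a sum over the forks of level $j$.

**Step 1: the long keys can be learned.** Consider a learner that predicts uniformly unless it sees reference page $j$. If it sees that page, it stores:

- the long keys of level $j$;
- both short keys of every earlier fork;
- the plain keys with $\nu(m_i)\ge\lambda$.

It misses the page with probability at most $\exp(-2^{j-1})=o(\lambda_j^\gamma)$, and its excess loss in that case is at most $\ln2$. Its output has entropy at most $\ln2$ plus that of the listed keys.

Earlier forks contribute $O(\lambda\sum_{i<j}M_i)$ to its cost, and later forks contribute $O(\sum_{i>j}\lambda_i^\gamma)$. Both are $o(\lambda_j^\gamma)$. Plain components contribute at most the sum in (9), which is at most $U(\lambda)+o(\lambda_j^\gamma)$. Thus

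$$G_{T_2}(\lambda)\le U(\lambda)+\sum\Lambda(\lambda)+o(\lambda_j^\gamma).\tag{11}$$

**Step 2: the signs cannot be learned.** Fix a fork of level $j$, and condition on all of $\theta$ except its sign. Flipping the sign only exchanges the probabilities of two types. The KL divergence for one sample is

$$\frac{wk}{\kappa}\cdot2\delta\ln\frac{t+\delta}{t-\delta}\le64\lambda_jk\delta^2\le2^{10}L^4\epsilon^2\lambda_j .$$

For large $j$, we have $\epsilon^2\lambda_jT_2\le\epsilon^2(n+f)\le2^{-17}L^{-6}$. By Pinsker's inequality, the two laws of the web sample are within total variation distance $\Delta=1/(16L)$.

For any $T_2$-sample learner, the same bound holds for the two laws of $(a,h)$. Hence $|\mathbb E[\sigma s_Q(h,a)]|\le\Delta/2$ for each type. Replacing the values by their averages over $\sigma$ therefore changes $\mathbb E\sum_Qv_Q(1-s_Q)$ by at most $wk\delta\Delta$.

Apply Lemma 6 with the averaged values. In (6), the short-key option becomes $x+t$ and the other options are unchanged. For $x\in[1,1+4\xi]$ the minimum is now attained by the long key, since $\xi(x-1)\le\delta$, $x\ge t_1$ and $(1+\xi)x\le2t$. So the fork's excess loss plus $\lambda'I(h;a,\sigma)$ is at least $\Lambda(\lambda')-17\lambda'-\lambda_jk\delta\Delta$.

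Every other component contributes at least its unlimited-data cost. By superadditivity,

$$G_{T_2}(\lambda')\ge U(\lambda')+\sum\Lambda(\lambda')-N_j(17\lambda'+\lambda_jk\delta\Delta).\tag{12}$$

**Step 3: the web demands more than $M_j$.** Between $\lambda$ and $\lambda'$, each $\Lambda$ increases by $k(1+\xi)\epsilon\lambda_j$. By (6) and (7), the unlimited-data cost of the same fork increases by at most $k\epsilon\lambda_j+34\lambda'$. Subtracting (11) from (12), and using $51\lambda'\le53\lambda_j$, gives

$$G_{T_2}(\lambda')-G_{T_2}(\lambda)\ge G_\infty(\lambda')-G_\infty(\lambda)+N_j\lambda_j\big(k\xi\epsilon-53-k\delta\Delta\big)-o(\lambda_j^\gamma).$$

Here $k\xi\epsilon=L\ln2\ge4\cdot53$ and $k\delta\Delta=k\xi\epsilon/4$. So the last bracket is at least $k\xi\epsilon/2=kL\epsilon^2/2$.

By (10) and the concavity of $G^*$,

$$G_\infty(\lambda')-G_\infty(\lambda)\ge\epsilon\lambda_j\,m^*(\lambda')-o(\lambda_j^\gamma)\ge\epsilon\lambda_jM_j(1-2\epsilon)-o(\lambda_j^\gamma).$$

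Recall that $\lambda_j^\gamma=\lambda_jM_j$, $N_jk\sim\beta M_j$ and $\beta L\ge6$. Since $\epsilon$ is fixed, for all large $j$ we obtain

$$\frac{G_{T_2}(\lambda')-G_{T_2}(\lambda)}{\lambda'-\lambda}\ge M_j\Big(1-2\epsilon+\frac{\beta L}{2}\epsilon-o(1)\Big)>M_j .$$

Lemma 4 gives $\mathrm{Acq}=0$. ∎
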